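# Vandermonde Trajectory Bounds for Exponentially Stable Analytic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex trajectory bounds allow a robot to certify its whole future motion from its current state. The Vandermonde simplex of Arslan and İşleyen is such a bound, with vertices that are fixed combinations of the position and its time derivatives. It was derived for linear companion dynamics with real roots, so its use on nonlinear systems relies on feedback linearization. In this paper, we show that linearity is unnecessary. Consider a real-analytic system with an exponentially stable equilibrium, an analytic output, and a compact subset of the domain of attraction. We prove that there are finitely many real negative *virtual roots* whose Vandermonde simplex contains the entire output trajectory from every state in that set, with no remainder term. One can choose $O(1/\varepsilon)$ roots so that a subpolytope, the *Euler simplex*, also contains the trajectory, shrinks along the motion, and exceeds the convex hull of the trajectory by at most $\varepsilon$ times its width in every direction. In the worst case, the rate $1/\varepsilon$ is optimal among shrinking polytopes whose vertices are fixed combinations of derivatives. A variant needs only polylogarithmically many derivatives in $1/\varepsilon$. The constants depend on the system and the compact set and are not explicit. None of analyticity, exponential stability and compactness can be omitted.

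## I. Introduction

Safety assessment of a feedback-controlled robot requires a set that contains its future motion. Arslan and İşleyen [1] found a simple one for the linear companion dynamics

$$x^{(n)}+\kappa_{n-1}x^{(n-1)}+\dots+\kappa_0x=0,\qquad x\in\mathbb R^d, \tag{1}$$

with real negative characteristic roots $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$. If $\lambda_n=\max\boldsymbol\lambda$, the future trajectory lies in the *Vandermonde simplex*

$$\mathcal{VS}_{\boldsymbol\lambda}:=\operatorname{conv}\Big(\sum_{j=0}^{i-1}c_jx^{(j)}\ \Big|\ i=0,\dots,n\Big),\qquad \sum_{j=0}^{n-1}c_j\mu^j:=\prod_{k=1}^{n-1}\Big(1-\frac{\mu}{\lambda_k}\Big). \tag{2}$$

Evaluating (2) requires neither simulation nor a Lyapunov function. However, most closed loops do not obey (1), and a nonlinear output of a linear system, such as an end-effector position, usually does not either. In this paper, we prove that (2) remains valid for every exponentially stable analytic system on compact sets, provided that the roots are treated as design parameters of the bound. The controller is left unchanged.

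### A. Motivation and Related Literature

*1) Motion Prediction and Set Invariance:* Vandermonde simplexes are used for reference governors in [2], and bounds tailored to unicycle control appear in [3]. Prediction for more complex robots and terminal conditions for predictive control are the two directions proposed in [1]. The general alternative is an invariant Lyapunov sublevel set [4], for which constructive converse theorems are available [5]. Such a set is shared by all states on a level set, so it need not resemble any single trajectory. Maximal output admissible sets [6] are exact, but depend on the constraint.

*2) Linear Embeddings of Nonlinear Systems:* The closest idea to ours is the polyflow approximation of Jungers and Tabuada [7], which approximates a high Lie derivative by a constant linear combination of lower ones. Such a relation is exact only for special systems. Carleman linearization also has a truncation error. The recent estimates of Boreale and Collodi [8] control it over an infinite horizon under contractivity and smallness conditions. We replace the linear equation by a convex inclusion, which can be made exact without such conditions.

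*3) Higher-Order Derivative Certificates:* Inequalities among higher derivatives give sufficient conditions for stability [9]–[11] and safety [12]–[14]. Our vertex recursion is, up to scaling, the cascade used for exponential barrier functions [12], and the invariance argument in Proposition 1 is of the standard comparison type. Our contribution is the converse, namely that a finite cascade can be closed. Controlling all derivatives by finitely many through an ascending chain of ideals is also a known idea [15], [16]. It gives estimates over bounded time intervals, which we extend to an infinite horizon.

### B. Contributions and Organization of the Paper

We consider systems

$$\dot z=f(z,p),\qquad x=h(z,p)\in\mathbb R^d, \tag{3}$$

with state $z\in\mathbb R^m$ and an optional constant parameter $p\in\mathbb R^q$. We write $\xi=(z,p)$, and $\xi(t)$ denotes the solution starting at $\xi$.

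**Assumption 1** *(Analytic Exponentially Stable Dynamics)* The set $X\subset\mathbb R^m\times\mathbb R^q$ is compact and positively invariant. The maps $f$ and $h$ are real analytic on an open neighborhood of $X$, and vanish in it wherever $z=0$. For every $(z,p)\in X$, we have $z(t)\to0$ and $\partial_zf(0,p)$ is Hurwitz.

Under this assumption, our contributions are:

i) an exact description of (3) by a *companion inclusion* with real negative roots;

ii) shrinking polytopic trajectory bounds of any prescribed accuracy, with a number of vertices whose dependence on the accuracy is optimal in the worst case;

iii) nearly maximal invariant terminal sets, and bounds that are common to whole families of systems.

Let $\mathcal H(\xi)$ be the closed convex hull of $\{x(t):t\ge0\}$, which is the smallest closed convex trajectory bound. Our main result is the following.

**Theorem 1** *(Vandermonde Simplexes for Nonlinear Systems)* Under Assumption 1, there is a constant $C=C(f,h,X)$ with the following property. For every $\varepsilon\in(0,1]$ there are $n\le C/\varepsilon$ and $\boldsymbol\lambda\in\mathbb R_{<0}^n$, with $\lambda_n=\max\boldsymbol\lambda$, such that

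$$v_0:=x,\qquad v_k:=v_{k-1}-\frac{\dot v_{k-1}}{\lambda_k},\qquad \mathcal S_{\boldsymbol\lambda}:=\operatorname{conv}(0,v_0,\dots,v_{n-1}) \tag{4}$$

satisfy, for all $\xi\in X$ and $t\ge0$:

i) (Companion Inclusion) $v_n(\xi)\in\frac12\mathcal S_{\boldsymbol\lambda}(\xi)$;

ii) (Containment) $x(t)\in\mathcal S_{\boldsymbol\lambda}(\xi(t))\subseteq\mathcal S_{\boldsymbol\lambda}(\xi)\subseteq\mathcal{VS}_{\boldsymbol\lambda}(\xi)$;

iii) (Accuracy) $\mathcal S_{\boldsymbol\lambda}(\xi)\subseteq\mathcal H(\xi)+\varepsilon\big(\mathcal H(\xi)-\mathcal H(\xi)\big)$.

*Proof.* See Appendix A. ∎

Sums of sets are Minkowski sums, and $\mathcal H-\mathcal H=\mathcal H+(-\mathcal H)$. Thus the error in each direction is relative to the width of the individual trajectory in that direction, however thin it is. The accuracy statement concerns $\mathcal S_{\boldsymbol\lambda}$ only, and $\mathcal{VS}_{\boldsymbol\lambda}$ may be much larger.

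Section II introduces companion inclusions. Section III describes nonlinear trajectories through finitely many derivatives. Section IV constructs the virtual roots and gives consequences. Section V discusses sharpness and limitations, and Section VI concludes.

## II. Companion Inclusions

This section introduces the condition that replaces (1) and shows that it yields trajectory bounds.

### A. Nonlinear Dynamics and Derivative Polytopes

Let $L=\sum_if_i\,\partial/\partial z_i$ be the Lie derivative and let $D=\mathrm d/\mathrm dt$. Each $x^{(k)}=L^kh(\xi)$ is an explicit function of $\xi$. The parameter $p$ may represent a goal, an unknown mass, or a point of the robot body, with coordinates shifted so that the equilibrium is $z=0$, $x=0$. Trajectories converge uniformly on compact subsets of the domain of attraction, so the closure of the forward orbit of any such subset can serve as $X$.

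The support function of a set $A$ is $\psi_A(u):=\sup_{a\in A}u\cdot a$. Inclusions between compact convex sets are equivalent to inequalities between their support functions.

**Definition 1** *(Derivative Polytopes)* A *derivative polytope of depth* $K$ is the convex hull $\mathcal P(\xi)$ of finitely many linear combinations of $x^{(0)},\dots,x^{(K-1)}$ with constant real coefficients, called its vertices. It is a *nested trajectory bound* if $x(t)\in\mathcal P(\xi(t))\subseteq\mathcal P(\xi)$ for all $\xi\in X$ and $t\ge0$. It is *$\varepsilon$-accurate* if $\mathcal P\subseteq\mathcal H+\varepsilon(\mathcal H-\mathcal H)$ on $X$.

The set $-\mathcal H$ lies in a translate of $d\,\mathcal H$. Hence, in the volume measure used in [1], an $\varepsilon$-accurate bound is within a factor $(1+(d+1)\varepsilon)^d$ of the best convex bound.

### B. Euler Simplexes

With $\tau_k:=-1/\lambda_k>0$, the recursion (4) reads

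$$v_k=\prod_{i=1}^k(1+\tau_iD)\,x,\qquad \dot v_k=\frac{v_{k+1}-v_k}{\tau_{k+1}}. \tag{5}$$

This is Euler's method for the linear operator $L$ acting on functions. It differs from Euler's method for the state equation (3).

**Definition 2** *(Euler Simplexes and Companion Inclusions)* We call $\mathcal S_{\boldsymbol\lambda}$ the *Euler simplex* of the *virtual roots* $\boldsymbol\lambda$. As in [1], the word simplex does not imply affine independence. The system satisfies a *companion inclusion* with factor $\delta\in[0,1)$ if $v_n\in\delta\,\mathcal S_{\boldsymbol\lambda}$ on $X$.

The vector $\kappa_0v_n$ is the left side of (1), so linear companion systems are the case $\delta=0$. For a nonlinear example, take $\ddot x=-2\omega\dot x-k(\xi)x$ with $\omega>0$ and $(1-\delta)\omega^2\le k(\xi)\le\omega^2$. The roots $(-\omega,-\omega)$ give $v_2=(1-k/\omega^2)x\in\delta\,\mathcal S_{\boldsymbol\lambda}$.

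**Proposition 1** *(Shrinking Euler Simplexes)* Suppose a companion inclusion with factor $\delta$ holds on a positively invariant set $X$. Let $\varrho\ge1$ satisfy $\varrho^n\delta\le1$, and put $\beta=(1-1/\varrho)\min_k|\lambda_k|$. Then

$$x(t)\in\mathcal S_{\boldsymbol\lambda}(\xi(t))\subseteq\varrho^ne^{-\beta t}\,\mathcal S_{\boldsymbol\lambda}(\xi)\qquad\forall\,\xi\in X,\ t\ge0.$$

In particular, taking $\varrho=1$ shows that $\mathcal S_{\boldsymbol\lambda}$ is a nested trajectory bound.

*Proof.* Fix $u$, and put $w_k=u\cdot v_k$ and $W=\max(0,w_0,\varrho w_1,\dots,\varrho^{n-1}w_{n-1})$. Then $\psi_{\mathcal S_{\boldsymbol\lambda}}(u)\le W\le\varrho^n\psi_{\mathcal S_{\boldsymbol\lambda}}(u)$, and the inclusion gives $\varrho^nw_n\le W$. By (5),

$$\varrho^k\dot w_k\le\frac{\varrho^{-1}W-\varrho^kw_k}{\tau_{k+1}},\qquad 0\le k<n. \tag{6}$$

The right derivative of $W$ is the largest derivative among the terms attaining the maximum, so it is at most $-\beta W$. Hence $W(t)\le e^{-\beta t}W(0)$. ∎

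**Proposition 2** *(Euler Simplexes Lie in Vandermonde Simplexes)* If $\boldsymbol\lambda\in\mathbb R^n_{<0}$ and $\lambda_n=\max\boldsymbol\lambda$, then $\mathcal S_{\boldsymbol\lambda}\subseteq\mathcal{VS}_{\boldsymbol\lambda}$.

*Proof.* See Appendix B. ∎

For $\delta=0$, these two propositions recover [1, Theorem 1]. The rest of the work is to find roots for which a given nonlinear system satisfies an inclusion.

## III. Nonlinear System Trajectory via Finitely Many Derivatives

A companion inclusion must hold in every direction, including directions in which the motion is tiny compared with $\|z\|$. Ordinary stability estimates, which are relative to $\|z\|$, are therefore insufficient. In this section, we estimate each directional output relative to its own size.

### A. Relative Decay

We append a unit vector $u\in\mathbb R^d$ to the parameters. Write $\zeta=(\xi,u)$, let $Z$ be the compact set of all such pairs with $\xi\in X$, and define

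$$g(\zeta):=u\cdot h(\xi),\qquad y_\zeta(t):=g(\zeta(t)),\qquad J(\zeta):=\big\|(g,Lg,\dots,L^{r-1}g)(\zeta)\big\|.$$

**Proposition 3** *(Uniform Relative Decay)* Under Assumption 1, there are an integer $r\ge2$, positive constants $C_0,\alpha,\ell,s$, and $\theta\in(0,\pi/8]$ such that, for all $\zeta\in Z$:

i) $e^{-\ell t}J(\zeta)\le J(\zeta(t))\le C_0e^{-\alpha t}J(\zeta)$ for all $t\ge0$;

ii) $y_\zeta$ and $\dot y_\zeta$ extend holomorphically to the sector $\Sigma:=\{w\in\mathbb C:|\arg(w+2s)|<3\theta\}$, where both are bounded by $C_0J(\zeta)$.

*Proof.* See Appendix C. ∎

The main point of the proof is that, near an equilibrium, minimal generators of the ideal $(g,Lg,L^2g,\dots)$ obey a linear equation whose matrix is Hurwitz at the equilibrium. Applying ii) at $\zeta(t)$ and using Cauchy's estimate also gives constants $C^{(j)}$ with

$$|y_\zeta^{(j)}(t)|\le C^{(j)}J(\zeta(t))\qquad\forall\,\zeta\in Z,\ t\ge0,\ j\ge0. \tag{7}$$

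### B. Sign Reversal

A few long Euler steps produce a positive value from any nonzero directional output, even one that is negative for all time. Define

$$\tau_*:=2/\alpha,\qquad Q:=1+\tau_*D.$$

**Proposition 4** *(Uniform Sign Reversal)* Under Assumption 1, there are an integer $R\ge0$ and $c>0$ such that, for all $\zeta\in Z$,

$$\sup_{t\ge0}|y_\zeta(t)|\ge cJ(\zeta)\qquad\text{and}\qquad\max_{0\le i\le R}Q^iy_\zeta(0)\ge cJ(\zeta).$$

*Proof.* If $J(\zeta)=0$, then $y_\zeta\equiv0$. Let $\mathcal F$ be the closure of $\{y_\zeta/J(\zeta):J(\zeta)>0\}$ under locally uniform convergence on $\Sigma$. It is compact by Montel's theorem. Every $y\in\mathcal F$ is real on $[0,\infty)$, satisfies $|y(t)|\le C_0e^{-\alpha t}$, and has $\|(y(0),\dots,y^{(r-1)}(0))\|=1$. Thus the continuous functional $\max_{[0,1]}|y|$ is positive on $\mathcal F$, which gives the first inequality.

Suppose some $y\in\mathcal F$ has $Q^iy(0)\le0$ for all $i\ge0$. The function $F(t)=-e^{t/\tau_*}y(t)$ then satisfies $F^{(i)}(0)=-\tau_*^{-i}Q^iy(0)\ge0$ for all $i$. By Pringsheim's theorem [17, §7.21], a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Since $F$ is holomorphic near $[0,\infty)$, its Taylor series converges everywhere. So $F$ is nonnegative and nondecreasing on $[0,\infty)$. But $|F(t)|\le C_0e^{-\alpha t/2}$, which forces $y\equiv0$, a contradiction.

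The open sets $\{y:Q^iy(0)>0\}$ therefore cover $\mathcal F$. Take a finite subcover, with indices at most $R$, and minimize $\max_{i\le R}Q^iy(0)$ over $\mathcal F$. ∎

## IV. Convex Trajectory Bounds for Nonlinear Systems

In this section, we choose the virtual roots, reduce the number of derivatives, and derive consequences for control.

### A. Virtual Roots

We want $v_k$ to follow $x(\tau_1+\dots+\tau_k)$ far beyond the radius of convergence of the Taylor series of $x$. We achieve this with steps that grow according to a power law. For an integer $N$ and $1\le k\le N$, define

$$\eta_k:=\frac aN\Big(\frac N{N+1-k}\Big)^{1+\gamma},\quad t_k:=\sum_{i\le k}\eta_i,\quad\sigma_k^2:=\sum_{i\le k}\eta_i^2,\quad P_k(\mu):=\prod_{i\le k}(1+\eta_i\mu). \tag{8}$$

Let $\Gamma$ be the union of the two rays $\arg\mu=\pm(\pi/2+\theta)$, and put $\kappa:=(s/2)\sin\theta$.

**Proposition 5** *(Graded Steps)* There are $a>0$, $\gamma\in(0,1]$ and $C',\nu>0$, depending only on $s$ and $\theta$, such that for all $N$ and $1\le k\le N$:

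i) $|P_k(\mu)|\le e^{\kappa|\mu|}$ for all $\mu\in\Gamma$;

ii) $\max(\eta_k,\sigma_k^2)\le C'(1+t_k)^\nu/N$.

Moreover, $t_N\ge aN^\gamma$, and $\eta_{k+1}\le4\eta_k$ for $k<N$.

*Proof.* See Appendix D. ∎

**Proposition 6** *(Euler Steps Follow Analytic Trajectories)* For these steps, write $P_k(\mu)e^{-t_k\mu}=\sum_jb_{k,j}\mu^j$. Then $b_{k,0}=1$, $b_{k,1}=0$ and $|b_{k,j}|\le2\sigma_k^j$. For all integers $M\ge2$ and $l\ge0$, every bounded holomorphic function $y$ on $\Sigma$ satisfies

$$\Big|P_k(D)y^{(l)}(0)-\sum_{j<M}b_{k,j}\,y^{(j+l)}(t_k)\Big|\le C_{M,l}\,\sigma_k^M\sup_\Sigma|y|, \tag{9}$$

where $C_{M,l}$ depends only on $M,l,s,\theta$.

*Proof.* See Appendix E. ∎

The steps used for Theorem 1 are

$$(\tau_1,\dots,\tau_n)=\big(\eta_1,\dots,\eta_{k_1},\ \underbrace{\tau_*,\dots,\tau_*}_{R},\ \eta_{k_1+1},\dots,\eta_{k_2},\ \tau_*\big). \tag{10}$$

The first block follows the trajectory until it has decayed by a factor of order $1/N$. The second block places small vertices on every side of the goal. The third block follows the decay further, until $v_n$ falls among those vertices. The last step makes $\lambda_n$ a maximal root.

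### B. Bounds with Few Derivatives

The Euler simplex uses one derivative per vertex. Far fewer derivatives suffice if the product form (5) is given up.

**Theorem 2** *(Polylogarithmic Depth)* Under Assumption 1, there are constants $C$ and $b$, depending on $(f,h,X)$, such that for every $\varepsilon\in(0,1]$ some derivative polytope with at most $C/\varepsilon$ vertices and depth at most $C\log^b(2/\varepsilon)$ is an $\varepsilon$-accurate nested trajectory bound.

*Proof.* See Appendix F. ∎

### C. Terminal Sets, Stability and Model Uncertainty

For a constraint set $F\subseteq\mathbb R^d$, let $\mathcal O_\infty(F):=\{\xi\in X:x(t)\in F\ \forall t\ge0\}$ be the maximal output admissible set in $X$.

**Corollary 1** *(Nearly Maximal Terminal Sets)* Let $\varepsilon$ and $\boldsymbol\lambda$ be as in Theorem 1. For every closed convex $F\ni0$ and $\chi>0$ with $F-F\subseteq\chi F$, the set $\mathcal T:=\{\xi\in X:v_k(\xi)\in F,\ 0\le k<n\}$ is positively invariant, and

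$$\mathcal O_\infty\big(F/(1+\chi\varepsilon)\big)\subseteq\mathcal T\subseteq\mathcal O_\infty(F).$$

*Proof.* We have $\xi\in\mathcal T$ exactly when $\mathcal S_{\boldsymbol\lambda}(\xi)\subseteq F$. Theorem 1 ii) gives invariance and the right inclusion, and iii) gives the left inclusion. ∎

The roots do not depend on $F$, so they need not be recomputed when the obstacles change.

**Corollary 2** *(Characterization of Exponential Stability)* Let $\dot z=f(z)$ be analytic near a compact positively invariant neighborhood $X$ of an equilibrium $z=0$, and let $x=z$. A companion inclusion holds on $X$ for some real negative roots if and only if there are $B,\beta>0$ with $\|z(t)\|\le Be^{-\beta t}\|z(0)\|$ on $X$.

*Proof.* Exponential stability makes the Jacobian at $0$ Hurwitz [18, Cor. 4.3], so Theorem 1 applies. Conversely, the maps $v_k$ are analytic and vanish at $0$, so $\|v_k(z)\|=O(\|z\|)$ on $X$. Apply Proposition 1 with some $\varrho>1$. ∎

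**Corollary 3** *(Model-Independent Bounds)* Fix a dimension, a degree, and $B,\beta,\varepsilon>0$ with $\varepsilon\le1$. Consider all polynomial systems $\dot z=f(z)$ of that dimension and at most that degree, whose coefficients are bounded by $B$ and whose solutions with $\|z(0)\|\le1$ satisfy $\|z(t)\|\le Be^{-\beta t}\|z(0)\|$. One choice of $\boldsymbol\lambda$ satisfies i)–iii) of Theorem 1, with $x=z$, for all these systems and all $\|z(0)\|\le1$.

*Proof.* Let $p$ list the coefficients of the nonconstant monomials. Let $X$ consist of the pairs $(z,p)$ for which $p$ belongs to the class and $\|z(t)\|\le Be^{-\beta t}$ for all $t\ge0$. This set is bounded and positively invariant, and it is closed by continuous dependence. The Jacobians at $0$ are Hurwitz as above, so Assumption 1 holds. ∎

Within such a class, the bound can be evaluated from the derivatives of $z$ without knowing $f$.

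## V. Sharpness and Limitations

The number of vertices in Theorems 1 and 2 has the best possible worst-case dependence on $\varepsilon$.

**Proposition 7** *(Vertex Lower Bound)* Consider $\dot x=(-1+\mathrm i)x$ on the closed unit disk of $\mathbb C=\mathbb R^2$. A derivative polytope that is an $\varepsilon$-accurate nested trajectory bound has at least $1/(500\varepsilon)$ vertices.

*Proof.* See Appendix G. ∎

The hypotheses cannot be omitted either. In each of the following examples, no derivative polytope of any depth contains the trajectories from all initial states.

*1) Without analyticity:* Take $\dot z=-z$ on $[0,2]$ and a nonzero smooth $h$ supported in $(0,1)$. At $z=2$ all derivatives of $x$ vanish, but the output trajectory is not zero.

*2) Without exponential stability:* Take the globally asymptotically stable system $\dot z_1=z_2$, $\dot z_2=-z_1^3-z_2^3$ with $x=z_1$, on the set $z_1^4/4+z_2^2/2\le1$. At $(0,\delta)$, every vertex is $O(\delta)$. While $z_2>0$, we have $\mathrm d(z_2^2/2)/\mathrm dz_1=-z_1^3-z_2^3$. When $z_2$ first reaches $\delta/2$, this gives $3\delta^2/8\le z_1^4/4+\delta^3z_1$. Hence $x$ reaches $\sqrt\delta$ for small $\delta>0$.

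*3) Without compactness:* Take the system $\dot z_1=-z_1+z_1z_2$, $\dot z_2=-z_2$ of [19] on $\mathbb R^2$, with $x=z_1$. At $(1,b)$ the vertices are polynomials in $b$, whereas $x(1)=\exp(-1+b(1-e^{-1}))$.

The main limitation of our results is that the constants come from compactness arguments and can be large. This is partly unavoidable. Take $\dot z=-z(1-z)$ and $x=z(1-z)$ on $X=[0,1-\delta]$, with $0<\delta\le1/2$. The vertices of a $1$-accurate bound of depth $K$ are polynomials of degree at most $K+1$. They vanish at $z=1$ and are bounded by $1/2$ on $X$. One of them must be at least $1/4$ at $z=1-\delta$. Expanding it about $1-\delta$ and applying Markov's inequality to each derivative gives

$$\tfrac14\le\tfrac12\big(e^{4(K+1)^2\delta}-1\big),\qquad\text{so}\qquad K+1\ge0.3\,\delta^{-1/2}.$$

The required depth is thus exponential in the duration of the transient, which is about $\log(1/\delta)$.

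Valid roots can nevertheless be found in principle when $f$ and $h$ are polynomial and $X$ is semialgebraic, all with rational coefficients. For each $n$, the existence of roots satisfying Theorem 1 i) is decidable by real quantifier elimination. Under Assumption 1, the search over $n$ terminates. We make no claim that it is efficient.

## VI. Conclusion

We have shown that, on compact sets, every exponentially stable analytic system satisfies a companion inclusion with real negative roots. The Vandermonde simplex formula therefore bounds its motion without feedback linearization. For suitable roots, the Euler simplex inside it shrinks along the motion and is arbitrarily close to the convex hull of the trajectory. Explicit estimates of the order for structured classes, such as rigid-body dynamics, and practical methods for finding low-order inclusions remain open.

## Appendix: Proofs

### A. Proof of Theorem 1

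All constants below are independent of $N$ and of $\zeta\in Z$. Write $y=y_\zeta$, $J=J(\zeta)$ and $J_k=J(\zeta(t_k))$.

*Choice of steps.* Let $\Delta>0$ be a constant, to be fixed below, and put $T=\alpha^{-1}\log N$. Let $k_1$ be the first index with $t_{k_1}\ge T$, and let $k_2$ be the first with $t_{k_2}\ge t_{k_1}+\Delta$. By Proposition 5, $t_N\ge aN^\gamma$, and every step that starts before time $2T$ has length $O(\log^\nu N/N)$. Hence, for all large $N$, both indices exist and

$$t_k\le2T,\qquad\eta_k\le\tau_*,\qquad\sigma_k^2\le N^{-1/2}\qquad(k\le k_2). \tag{11}$$

Choose the steps (10). Then $n=k_2+R+1\le N+R+1$ and $\lambda_n=\max\boldsymbol\lambda$.

*Relative error.* Fix an integer $M\ge2+8\ell/\alpha$. By (11) and Proposition 3 i),

$$\sigma_k^{M-2}J\le N^{-2\ell/\alpha}J\le e^{-\ell t_k}J\le J_k\qquad(k\le k_2). \tag{12}$$

So the right side of (9) is $O(\sigma_k^2J_k)$. By (7), so are the terms with $2\le j<M$ on its left side. Taking linear combinations over $l\le R+1$, we obtain a constant $C_1$, independent of $\Delta$, such that

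$$|P_k(D)Q^iy(0)-Q^iy(t_k)|\le C_1\sigma_k^2J_k,\qquad|P_k(D)Q^iy(0)|\le C_1J_k \tag{13}$$

for $1\le k\le k_2$ and $0\le i\le R+1$.

*Companion inclusion.* For $0\le i\le R$, we have $u\cdot v_{k_1+i}=P_{k_1}(D)Q^iy(0)$. Apply Proposition 4 at $\zeta(t_{k_1})\in Z$ and use (13). For large $N$, this gives

$$\psi_{\mathcal S_{\boldsymbol\lambda}}(u)\ge(c-C_1N^{-1/2})J_{k_1}\ge\tfrac c2J_{k_1}. \tag{14}$$

On the other hand,

$$u\cdot v_n=P_{k_2}(D)Q^{R+1}y(0)\le C_1J_{k_2}\le C_1C_0e^{-\alpha\Delta}J_{k_1}.$$

Fix $\Delta$ so that $C_1C_0e^{-\alpha\Delta}\le c/4$. Then $u\cdot v_n\le\frac12\psi_{\mathcal S_{\boldsymbol\lambda}}(u)$ for every unit vector $u$, which is i). Propositions 1 and 2 give ii).

*Accuracy.* We have $v_0\in\mathcal H$ and $0\in\mathcal H$. For $1\le k\le k_1$, (13) and Propositions 3 and 5 give

$$|u\cdot v_k-y(t_k)|\le C_1C'C_0(1+t_k)^\nu e^{-\alpha t_k}J/N=O(J/N).$$

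For every later vertex, (13) gives $|u\cdot v_k|\le C_1C_0e^{-\alpha T}J=O(J/N)$. Since $0\in\mathcal H$, Proposition 4 yields $cJ\le\sup_t|y(t)|\le\psi_{\mathcal H}(u)+\psi_{\mathcal H}(-u)$. Therefore

$$\psi_{\mathcal S_{\boldsymbol\lambda}}(u)\le\psi_{\mathcal H}(u)+\frac{C_2}N\big(\psi_{\mathcal H}(u)+\psi_{\mathcal H}(-u)\big) \tag{15}$$

for some $C_2$ and all $N$ beyond some $N_0$. Taking $N=\max(N_0,\lceil C_2/\varepsilon\rceil)$ proves iii) with $n\le C/\varepsilon$. ∎

### B. Proof of Proposition 2

Let $e_{k,j}$ be the $j$th elementary symmetric polynomial of $\tau_1,\dots,\tau_k$, with $e_{k,-1}=0$. Then $v_k=\sum_je_{k,j}x^{(j)}$ and $c_j=e_{n-1,j}$. For $0\le j\le k$,

$$\frac{e_{k,j}}{e_{k+1,j}}=\Big(1+\tau_{k+1}\frac{e_{k,j-1}}{e_{k,j}}\Big)^{-1}.$$

This is nonincreasing in $j$, because Newton's inequalities imply $e_{k,j}^2\ge e_{k,j-1}e_{k,j+1}$. Fix $k\le n-1$ and put $r_j=e_{k,j}/c_j$ for $j<n$, and $r_n=0$. For $j\le k$, $r_j$ is a product of such ratios, and $r_j=0$ for $j>k$. So $1=r_0\ge r_1\ge\dots\ge r_n=0$, and

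$$v_k=\sum_{i=1}^n(r_{i-1}-r_i)\sum_{j<i}c_jx^{(j)}\in\mathcal{VS}_{\boldsymbol\lambda}.\qquad∎$$

### C. Proof of Proposition 3

Extend $f$ and $g$ holomorphically to a complex neighborhood of $Z$. We use three standard facts about the ring $\mathcal O$ of holomorphic germs at a point, its maximal ideal $\mathfrak m$, and an ideal $I$:

- $\mathcal O$ is Noetherian [20, Ch. 6].
- Elements whose classes form a basis of $I/\mathfrak mI$ generate $I$ (Nakayama's lemma [21, Ch. 2]).
- $I\cap\mathfrak m^k\subseteq\mathfrak mI$ for some $k$ (the Artin–Rees lemma [21, Ch. 10]).

*Step 1: Finitely many derivatives control the rest.* At each point of $Z$, the chain of ideals $(g,\dots,L^kg)$ stabilizes. So, on a neighborhood of the point, some $L^{r_0}g$ is a holomorphic combination of $g,\dots,L^{r_0-1}g$. Applying $L$ repeatedly shows that every $L^kg$ is such a combination on the same neighborhood.

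By compactness, there are $r\ge2$, $\ell>0$ and a complex neighborhood $U$ of $Z$ with the following properties. The components of $G:=(g,\dots,L^{r-1}g)$ generate the ideal $(g,Lg,L^2g,\dots)$ at every point of $Z$, and $\|LG\|\le\ell\|G\|$ on $U$. Choose $\rho>0$ so that the complex-time solution from every $\zeta\in Z$ exists and stays in $U$ for $|w|<\rho$. Grönwall's inequality gives

$$e^{-\ell t}J(\zeta)\le J(\zeta(t))\le e^{\ell t}J(\zeta),\qquad\|G(\zeta(w))\|\le e^{\ell\rho}J(\zeta) \tag{16}$$

for $t\ge0$ and $|w|<\rho$.

*Step 2: A Hurwitz equation for the generators.* Write $\zeta=(z,\pi)$ with $\pi=(p,u)$. Fix an equilibrium $\zeta_0=(0,\pi_0)\in Z$, and work with germs at $\zeta_0$. Let $I=(g,Lg,\dots)$ and $\mathfrak a=(z_1,\dots,z_m)$. By Assumption 1, $g$ and the components of $f$ lie in $\mathfrak a$. Hence $L\mathcal O\subseteq\mathfrak a\subseteq\mathfrak m$ and $I\subseteq\mathfrak a$. By the Leibniz rule, $L$ preserves $I$, $\mathfrak a$, $\mathfrak m^k$ and $\mathfrak mI$.

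Choose $k$ by the Artin–Rees lemma. We obtain a surjection and an injection, both commuting with $L$:

$$I/\mathfrak mI\ \twoheadleftarrow\ I/(I\cap\mathfrak m^k)\ \hookrightarrow\ \mathfrak a/(\mathfrak a\cap\mathfrak m^k).$$

The last space has the finite basis $z^{\mathbf a}(\pi-\pi_0)^{\mathbf b}$, with $|\mathbf a|\ge1$ and $|\mathbf a|+|\mathbf b|<k$. Let $A=\partial_zf(0,p_0)$. The components of $f-Az$ lie in $\mathfrak m\mathfrak a$, so they contribute to $L$ only terms that raise the total degree. In coordinates where $A$ is triangular, with eigenvalues $\mu_1,\dots,\mu_m$, the action of $L$ on this basis is triangular for a suitable ordering. Its diagonal entries are $\sum_i\mathbf a_i\mu_i$. They have negative real parts because $|\mathbf a|\ge1$. Consequently, all eigenvalues of $L$ on $I/\mathfrak mI$ have negative real parts.

Let $E$ be a column of elements of $I$ whose classes form a basis of $I/\mathfrak mI$. These elements generate $I$, so $LE=B(\zeta)E$ for a holomorphic matrix $B$. The matrix $B_0:=B(\zeta_0)$ represents $L$ on $I/\mathfrak mI$, up to transposition, and is therefore Hurwitz. Since both $E$ and $G$ generate $I$, the norms $\|E\|$ and $\|G\|$ are within constant factors of each other near $\zeta_0$. If $I=0$, then $G$ vanishes near $\zeta_0$ and the statements about $E$ are not needed.

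*Step 3: Decay in a sector of complex time.* Choose positive definite Hermitian $H_1,H_2$ with $A^*H_1+H_1A=-\mathrm{Id}$ and $B_0^*H_2+H_2B_0=-\mathrm{Id}$. Consider the complex neighborhood

$$V=\{z^*H_1z<\delta^2,\ \|\pi-\pi_0\|<\delta\}.$$

On $V$, we have $\|f-Az\|=O(\delta)\|z\|$ and $\|B-B_0\|=O(\delta)$. Take $\delta$ and $\theta_0$ small. Along $\dot z=e^{\mathrm i\varphi}f$ with $|\varphi|\le\theta_0$, we then have

$$\frac{\mathrm d}{\mathrm dt}z^*H_1z\le-\tfrac12\|z\|^2,\qquad\frac{\mathrm d}{\mathrm dt}E^*H_2E\le-\tfrac12\|E\|^2.$$

So, for $\zeta\in V$ and $|\arg w|<\theta_0$, the solution $\zeta(w)$ exists, stays in $V$, and satisfies

$$\|G(\zeta(w))\|\le C_Ve^{-\alpha_V|w|}\|G(\zeta)\| \tag{17}$$

for some $C_V,\alpha_V>0$. It is holomorphic in $w$, being the time-one map of the vector field $wf$.

*Step 4: Globalization.* Finitely many such sets $V$ cover the compact set $Z\cap\{z=0\}$, and we take constants common to all of them. Their union is open and positively invariant, and every trajectory in $Z$ enters it. By compactness, all trajectories have entered by a common time $T_0$. Now (16) and (17) give i).

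By i), (16) and (17), the function $G(\zeta(\cdot))$ is holomorphic and $O(J(\zeta))$ on each of the convex sets

$$\{w:\operatorname{dist}(w,[0,\infty))<\rho\}\qquad\text{and}\qquad\{w:|\arg(w-T_0)|<\theta_0\}.$$

The two extensions agree on the intersection, which is convex and contains a real half-line. The union contains $\Sigma$ if $s=\rho/4$ and $\theta$ is small. Since $y_\zeta$ and $\dot y_\zeta$ are components of $G(\zeta(\cdot))$, this proves ii). ∎

### D. Proof of Proposition 5

Put $\vartheta=\sin\theta$. Choose $\Lambda\ge2$ with $\vartheta^2\log(\Lambda/2)\ge4\pi$, and set $\gamma=\log2/\log\Lambda$ and $a=\kappa\vartheta/(2\pi)$. Index the steps by $j=N+1-i$, so that they equal $aN^\gamma j^{-1-\gamma}$ and $P_k$ is the product over $N-k<j\le N$.

Fix $\mu\in\Gamma\setminus\{0\}$, and define $b>0$ by $aN^\gamma b^{-1-\gamma}|\mu|=\vartheta$. The squared modulus of the $j$th factor is $1-2\vartheta\omega_j+\omega_j^2$, where $\omega_j=\vartheta(b/j)^{1+\gamma}$.

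- For $j\ge b$, we have $\omega_j\le\vartheta$, so the logarithm of the modulus is at most $-\frac12\vartheta^2(b/j)^{1+\gamma}$.
- For $j<b$, it is at most $\log(1+b^2/j^2)$. These terms sum to at most $\int_0^\infty\log(1+b^2/w^2)\,\mathrm dw=\pi b$.

If no index $j<b$ occurs, then $|P_k(\mu)|\le1$. Otherwise $b>1$, and every integer in $[b,N]$ occurs. If $N\ge\Lambda b$, the indices in $[b,\Lambda b]$ contribute at most

$$-\tfrac12\vartheta^2\Lambda^{-\gamma}\,b\sum_{b\le j\le\Lambda b}\frac1j\le-\tfrac14\vartheta^2b\log\frac\Lambda2\le-\pi b,$$

so again $|P_k(\mu)|\le1$. If $N<\Lambda b$, then $b=(a|\mu|/\vartheta)(N/b)^\gamma\le2a|\mu|/\vartheta$, and $\log|P_k(\mu)|\le\pi b\le\kappa|\mu|$. This proves i).

Comparison with an integral gives $t_k\ge(a/\gamma)\big[(N/(N+1-k))^\gamma-1\big]$. Hence

$$\eta_k\le\frac aN\Big(1+\frac{\gamma t_k}a\Big)^{1+1/\gamma}.$$

The steps increase, so $\sigma_k^2\le t_k\eta_k$. This proves ii) with $\nu=2+1/\gamma$. Finally, $t_N\ge\eta_N=aN^\gamma$ and $\eta_{k+1}/\eta_k\le2^{1+\gamma}\le4$. ∎

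### E. Proof of Proposition 6

We drop the index $k$. Since $|1+w|^2\le e^{2\operatorname{Re}w+|w|^2}$, we have $|P(\mu)e^{-t\mu}|\le e^{\sigma^2|\mu|^2/2}$ on $\mathbb C$. Cauchy's estimate on $|\mu|=1/\sigma$ gives $|b_j|\le2\sigma^j$. The values of $b_0$ and $b_1$ follow by expansion.

Let $\mathcal R(\mu)=P(\mu)-e^{t\mu}\sum_{j<M}b_j\mu^j$. On $\Gamma$ we have $|e^{t\mu}|\le1$. If $\sigma|\mu|\le1/2$, summing the tail of the series gives $|\mathcal R(\mu)|\le4(\sigma|\mu|)^M$. If $\sigma|\mu|>1/2$, the finite sum is at most $4(2\sigma|\mu|)^M$, and Proposition 5 bounds $P$. In both cases,

$$|\mathcal R(\mu)|\le5(2\sigma|\mu|)^Me^{\kappa|\mu|}\qquad(\mu\in\Gamma). \tag{18}$$

We now use the Laplace representation of functions bounded on a sector [22, Thm. 2.6.1]. Let $Y(\mu)=\int_0^\infty e^{-\mu w}y(w-s)\,\mathrm dw$. Rotating the path of integration to $\arg w=\mp2\theta$ continues $Y$ to $|\arg\mu|<\pi/2+2\theta$, and gives

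$$|Y(\mu)|\le\frac{\sup_\Sigma|y|}{|\mu|\sin\theta}\qquad\text{for }|\arg\mu|\le\pi/2+\theta.$$

The inversion formula reads

$$y^{(l)}(t')=\frac1{2\pi\mathrm i}\int\mu^le^{\mu(t'+s)}Y(\mu)\,\mathrm d\mu,\qquad t'\ge0,$$

where the contour is $\Gamma$, oriented upward and indented to the right of the origin.

The left side of (9) is therefore the modulus of $\frac1{2\pi\mathrm i}\int\mathcal R(\mu)\mu^le^{\mu s}Y(\mu)\,\mathrm d\mu$. The indentation can be removed because $\mathcal R$ vanishes to order at least $M$ at $0$. On $\Gamma$ we have $|e^{\mu s}|=e^{-2\kappa|\mu|}$. So (18) gives (9) with

$$C_{M,l}=\frac{5\cdot2^M(M+l-1)!}{\pi\,\kappa^{M+l}\sin\theta}.\qquad∎$$

### F. Proof of Theorem 2

We keep the construction of Appendix A and replace each vertex by a close approximation of small depth.

*Approximation.* Put $\Omega(w)=(1+w/(2s))^{\pi/(6\theta)}$ and $\Phi=(\Omega-1)/(\Omega+1)$. Then $\Phi$ maps $\Sigma$ conformally onto the unit disk, is real on the real axis, and has $\Phi(0)=0$. A holomorphic $y$ with $|y|\le1$ on $\Sigma$ expands as $\sum_ja_j\Phi^j$ with $|a_j|\le1$. Each $a_j$ is a fixed real linear combination of $y(0),\dots,y^{(j)}(0)$. Let

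$$K=\big\lceil(\log N)^{2+\pi/(6\theta)}\big\rceil,\qquad\hat y=\sum_{j<K}a_j\Phi^j.$$

By the Schwarz lemma, $|y-\hat y|\le(K+1)|\Phi|^K$ on $\Sigma$.

On a disk of radius $2s\sin\theta$ centered at $t\ge0$, we have $|\arg\Omega|\le\pi/6$. There, $1-|\Phi|^2=4\operatorname{Re}\Omega/|\Omega+1|^2$ is at least a constant multiple of $(1+t)^{-\pi/(6\theta)}$. By Cauchy's estimate, each fixed derivative of $y-\hat y$ is $O(Ke^{-c'\log^2N})$ on $[0,2T]$, for some $c'>0$.

Apply (9) to $y-\hat y$, using $\sigma_k\le N^{-1/4}$ and a sufficiently large fixed $M$. It follows that $P_k(D)Q^i(y-\hat y)(0)$ decays faster than any power of $N$, uniformly in $y$, $1\le k\le k_2$ and $i\le R+1$.

The functional $y\mapsto\prod_{i\le k}(1+\tau_iD)\hat y(0)$ is a fixed real combination of $y(0),\dots,y^{(K-1)}(0)$. Let $\hat v_k$ be the same combination of $x^{(0)},\dots,x^{(K-1)}$, and note that $\hat v_0=x$. Put $w_k=u\cdot v_k$ and $\hat w_k=u\cdot\hat v_k$. Apply the preceding estimate to $y_\zeta$ and to $\dot y_\zeta$, using Proposition 3 ii). For large $N$ and all $\zeta\in Z$, we obtain

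$$|w_k-\hat w_k|\le\mathcal E,\qquad|\dot w_k-\dot{\hat w}_k|\le\mathcal E,\qquad\text{where }\mathcal E:=N^{-3-2\ell/\alpha}J(\zeta).$$

*Nestedness.* Let $\varrho=(1+1/N)^{1/n}$ and $\mathcal P=\operatorname{conv}(0,\hat v_0,\varrho\hat v_1,\dots,\varrho^{n-1}\hat v_{n-1})$. For large $N$, we have $\varrho^n\le2$ and $1-1/\varrho\ge1/(8N^2)$. Define $W$ as in Proposition 1. Then $|\psi_{\mathcal P}(u)-W|\le2\mathcal E$. By (12) and (14), $W\ge\frac c2N^{-2\ell/\alpha}J(\zeta)=\frac c2N^3\mathcal E$.

Suppose $\varrho^k\hat w_k=\psi_{\mathcal P}(u)$. Then $\varrho^kw_k\ge W-4\mathcal E$. Using (6) and $\tau_{k+1}\le\tau_*$,

$$\varrho^k\dot{\hat w}_k\le\frac{-(1-1/\varrho)W+(4+2\tau_*)\mathcal E}{\tau_{k+1}}\le0$$

for large $N$. So $\psi_{\mathcal P}(u)$ is nonincreasing along trajectories. Since $x\in\mathcal P$, the polytope is a nested trajectory bound.

*Accuracy.* We have $\psi_{\mathcal P}(u)\le(1+1/N)\psi_{\mathcal S_{\boldsymbol\lambda}}(u)+2\mathcal E$. By (15) and Proposition 4, $\mathcal P$ is $O(1/N)$-accurate. Taking $N$ of order $1/\varepsilon$ proves the theorem with $b=2+\pi/(6\theta)$. ∎

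### G. Proof of Proposition 7

We use an invariant-polygon argument in the style of Dmitriev and Dynkin [23]. Let $\mu=-1+\mathrm i$. Since $x^{(k)}=\mu^kx$, the bound has the form $x\,\Pi$ for a fixed convex polygon $\Pi$ with at most $n$ vertices. This polygon contains the spiral $\{e^{\mu t}:t\ge0\}$, so $0$ is interior to it. Nestedness gives $e^{\mu t}\Pi\subseteq\Pi$.

Let $w_0\ge1$ be the boundary point of $\Pi$ on the positive real axis. Let $w_1,w_2,\dots$ be the subsequent vertices in counterclockwise order, and write $w_j/w_{j-1}=r_je^{\mathrm i\vartheta_j}$ with $0<\vartheta_j<\pi$. The velocity $\mu w_{j-1}$ cannot point outward across the edge $[w_{j-1},w_j]$. This means $r_j(\cos\vartheta_j+\sin\vartheta_j)\ge1$. Hence $\vartheta_j<3\pi/4$ and $r_j\ge1/(1+\vartheta_j)$.

Let $k\le n$ be the first index with $\varphi:=\sum_{j\le k}\vartheta_j\ge\pi/2$. Then $\varphi<5\pi/4$, and

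$$\log\big(|w_k|e^\varphi\big)\ge\sum_{j\le k}\big(\vartheta_j-\log(1+\vartheta_j)\big)\ge\frac18\sum_{j\le k}\vartheta_j^2\ge\frac{\pi^2}{32n}.$$

Take $x(0)=1$ and $u=e^{\mathrm i(\varphi+\pi/4)}$. The function $u\cdot x(t)=e^{-t}\cos(t-\varphi-\pi/4)$ is nonpositive at $t=0$ and has its critical points at $\varphi+\pi\mathbb Z$. Its maximum over $t\ge0$ is therefore $e^{-\varphi}/\sqrt2$. Also, $u\cdot w_k=|w_k|/\sqrt2$, and $\mathcal H$ has width at most $2$. Accuracy gives

$$2\varepsilon\ge\frac{e^{-\varphi}}{\sqrt2}\big(|w_k|e^\varphi-1\big)\ge\frac{e^{-5\pi/4}\pi^2}{32\sqrt2\,n}>\frac1{250n}.\qquad∎$$
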